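# Towards Optimal Exact Unlearning in Decentralized Federated Learning via Local Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning spreads the influence of every record over the whole network. Existing certified methods for removing a record from gossip training are approximate and involve every client. We determine how much of a noisy decentralized SGD run must be redone to remove a record exactly. We give a local repair procedure after which the stored messages of all clients have the joint law of retraining. Let $\theta$ be the total contribution of the record in units of the noise. We prove that 1) on smooth convex losses, the repair rewrites $n$ or more messages with probability at most $\theta/\sqrt{2\pi n}$, for every network and every training length; 2) its worst-case expected cost is optimal among all exact procedures, asymptotically with the sharp constant on every connected aperiodic topology; and 3) on smooth non-convex losses, the tail bound grows only by an additive term, with no exponential dependence on the training length. At a noise level that preserves the standard one-pass convex rate, a deletion typically rewrites $O(d)$ messages in dimension $d$.

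**Index Terms:** Machine unlearning, decentralized learning, stability, reflection coupling.

## I. Introduction

Decentralized SGD (D-SGD) trains a model without a server [1], [2]. Each client averages the messages of its neighbors, takes a gradient step and passes the result on. This makes deletion requests hard to honor. After a few rounds, a record has affected messages held by clients that never communicated with its owner. Retraining removes this influence, but it repeats all $mT$ steps of $m$ clients over $T$ rounds. This raises the following question:

*How much of a decentralized training run has to be redone to forget one record exactly?*

Certified methods for gossip training apply a perturbed correction at every client and guarantee approximate indistinguishability [3], [4]. The analysis in [3] covers convex objectives and leaves the non-convex case open. Exact methods for SGD assume a single machine or a server, and they restart training once a verification step fails [5]–[7]. To our knowledge, no exact procedure for D-SGD was known whose cost is independent of the network size, and no lower bound on that cost was known.

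We answer the question for D-SGD with Gaussian noise. A client whose input has changed first tries to keep its old message. If it cannot, it reflects the message and sends the difference to its neighbors, who do the same. One rewritten message can disturb many neighbors, so this process might be expected to flood the network. We show that it dies out. On convex losses, neither gossip nor gradient steps increase the total size of the differences, and each rewrite moves that total by one step of a Brownian motion absorbed at zero.

**Table I.** Main results on the number $R$ of rewritten messages. Retraining has $R=mT$.

| Losses | Network | Local repair | Any exact procedure, worst case |
|---|---|---|---|
| Smooth convex | Any | $\mathbb P(R\ge n)\le\theta/\sqrt{2\pi n}$ and $\mathbb ER\le\theta\sqrt{2mT/\pi}$ | $\mathbb ER\ge(1-o(1))\theta\sqrt{2mT/\pi}$ |
| Smooth convex | Vertex-transitive | $\mathbb ER=O(\theta T/\sqrt{\Gamma_T})$ | $\mathbb ER=\Omega(\theta T/\sqrt{\Gamma_T})$ |
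| Smooth non-convex | Any | $\mathbb P(R\ge n)\le\theta\sqrt{(1/n+2\eta L)/(2\pi)}$ | Matching expected cost for $m=1$ |

Here $\eta$ is the step size, $L$ is the smoothness constant, and $\Gamma_T$ is the collision coefficient of Definition 2. Theorem 4 gives the conditions for the first two lower bounds.

Our contributions are as follows.

- We give a serverless repair procedure that is exact for arbitrary losses.
- We bound its cost without reference to the network size, the spectral gap or the training length. The bound covers non-convex losses, time-varying graphs and local steps.
- We identify how the optimal expected cost depends on the topology. The matching lower bound applies even to centralized procedures with unlimited computation.

Sec. II reviews related work, and Sec. III sets up the problem. Sec. IV states the theorems, and Sec. V concludes. Sec. VI proves the key lemmas, and the appendix proves the theorems.

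## II. Related Work

**Machine unlearning.** Bourtoule et al. [8] obtain exact unlearning by training on isolated shards. Sekhari et al. [9] and Regehr et al. [10] study the risk of approximate unlearning. The closest work to ours is that of Ullah et al. [5]. They verify the stored steps of noisy SGD by rejection sampling, reflect the first rejected step, and retrain from there. We use their single-step test, but we keep coupling the two runs after a rejection. Ullah and Arora [6] obtain excess risk $\tilde O(N^{-1/2}+\sqrt d/(N\varrho))$ from $N$ records at a fraction $\tilde O(\varrho)$ of the retraining cost, on one machine. Tao et al. [7] give exact federated unlearning with a server.

**Decentralized unlearning.** Wu et al. [3] distribute noisy Newton-style corrections through the network. Qiao et al. [4] let all clients correct their models from stored gradients. Lamri and Maniatakos [11] certify approximate unlearning for a model carried by a random walk. Ye et al. [12] avoid the spread of influence by replacing parameter averaging with ensembles of distilled models.

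**Stability and couplings.** Hardt et al. [13] compare SGD runs on neighboring datasets. Richards and Rebeschini [14], Sun et al. [15] and Le Bars et al. [16] extend this comparison to networks. We use their client-wise recursion, including the fact that aggregation does not increase the summed parameter difference [15].

The Gaussian reflection coupling is classical [17]. Durmus and Moulines [18] bound its meeting time for one chain, which gives Theorem 2(a) for one client and one edited round. Durmus et al. [19] treat chains with different drifts, and Eberle [20] uses componentwise reflections for interacting diffusions. Feng et al. [21] update samples from discrete graphical models by editing the log of a Gibbs sampler. Our main new tool is Lemma 3, which controls weighted counts of disagreements across a network.

## III. Problem Formulation

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise. For a standard normal $Z$ and $u\ge0$, let
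$$\psi(u)=\mathbb P(|Z|\le u/2)=\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(u,1)\big).$$
The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1/\sqrt{2\pi}$. Hence $\psi(u)\le u/\sqrt{2\pi}$.

*Training.* In round $t$, client $i$ reads a batch $B_i^t$ of $b$ records. Its local map is
$$\Phi_i^t(w)=w-\frac\eta b\sum_{z\in B_i^t}\nabla f(w;z),\qquad w\in\mathbb R^d.$$
The mixing matrices $\mathbf A_t$ are nonnegative and doubly stochastic. Taking $\mathbf A_t=\mathbf I$ gives a local step. The schedule of batches and matrices is fixed. If it is random and independent of the noise, we condition on it. The gradient noise has standard deviation $\sigma>0$, and we put $s=\eta\sigma$.

> **Algorithm 1: Noisy D-SGD.** Set $y_i^0=w^0$. For $t=1,\dots,T$, each client $i$ does the following.
>
> 1. Compute $w_i^t=\sum_k(\mathbf A_t)_{ik}\,y_k^{t-1}$.
> 2. Send $y_i^t=\Phi_i^t(w_i^t)+s\xi_i^t$ to its neighbors, with independent $\xi_i^t\sim\mathcal N(0,\mathbf I_d)$.
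> 3. Store $(w_i^t,y_i^t)$.

*Unlearning.* A request replaces the maps $\Phi_i^t$ by edited maps $\widetilde\Phi_i^t$. Deleting a record removes its terms from the sums. Replacing records and deleting a client's whole dataset are also edits. As in [5], requests are chosen independently of the noise.

**Definition 1 (Exact Unlearning).** An exact procedure is a randomized map from the messages $y=(y_i^t)$ to messages $\tilde y$ whose joint law is that of Algorithm 1 run with the edited maps. Its cost is
$$R=\big|\{(i,t):\tilde y_i^t\ne y_i^t\}\big|.$$

The definition covers every message because other clients hold copies of them. It therefore also covers all models computed from those messages.

> **Algorithm 2: Local Repair.** Process rounds $t=1,\dots,T$ synchronously. Corrections $\delta_i^t$ are zero unless set below. Client $i$ wakes in round $t$ only if its map was edited or it received a correction in round $t-1$. It then does the following.
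>
> 1. Compute $\tilde w_i^t=w_i^t+\sum_k(\mathbf A_t)_{ik}\,\delta_k^{t-1}$.
> 2. Recover $\xi=(y_i^t-\Phi_i^t(w_i^t))/s$ and compute $r=(\widetilde\Phi_i^t(\tilde w_i^t)-\Phi_i^t(w_i^t))/s$.
> 3. With probability $\min\{1,\exp(\langle r,\xi\rangle-\|r\|^2/2)\}$, keep the message. Otherwise set
> $$\delta_i^t=s\Big(1-\frac{2\langle r,\xi\rangle}{\|r\|^2}\Big)r$$
> and send it to the recipients of $y_i^t$, including itself if it uses that message.
> 4. Overwrite the stored pair by $(\tilde w_i^t,\tilde y_i^t)$, where $\tilde y_i^t=y_i^t+\delta_i^t$.
>
> The deleted data and the corrections are then discarded.

Suppose each message has at most $\Delta$ recipients. Then the number of wake-ups is at most $\Delta R$ plus the number of edited maps. Each wake-up uses two batch gradients. On bounded-degree networks, $R$ therefore also controls computation, communication and the number of clients contacted.

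**Definition 2 (Collision Coefficient).** For a fixed symmetric mixing matrix $\mathbf A$, let
$$\Gamma_T(i)=\sum_{\ell=0}^{T-1}\|\mathbf A^\ell e_i\|^2,\qquad \Gamma^-=\min_i\Gamma_T(i),\qquad\Gamma^+=\max_i\Gamma_T(i).$$

This is the expected number of meetings of two independent random walks started at $i$. On a vertex-transitive weighted graph it does not depend on $i$, and we write $\Gamma_T$. If $\lambda=\|\mathbf A-\mathbf 1\mathbf 1^\top/m\|_{\rm op}<1$, the spectral decomposition gives
$$\max\{1,T/m\}\le\Gamma^-\le\Gamma^+\le T/m+1/(1-\lambda^2).\tag{1}$$

## IV. Exactness and Repair Cost

We first state the assumptions used in the cost bounds. We then give the main theorems and discuss their consequences.

**Assumption 1.** Every edited map $\widetilde\Phi_i^t$ is $\kappa$-Lipschitz.

**Assumption 2.** The load of the request is finite:
$$\theta=\sum_{i,t}a_i^t<\infty,\qquad a_i^t=\frac1s\sup_w\|\widetilde\Phi_i^t(w)-\Phi_i^t(w)\|.$$

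**Discussions.** For $L$-smooth losses, Assumption 1 holds with $\kappa=1+\eta L$. If the losses are also convex and $\eta\le2/L$, it holds with $\kappa=1$ [13]. If a deleted record has gradients bounded by $G$ and is read $\nu$ times, then $\theta\le\nu G/(b\sigma)$. We need no bound on the gradients of the retained records or on the heterogeneity of the clients.

### A. Repair on Arbitrary Networks

**Theorem 1.** *For arbitrary measurable local maps, Algorithm 2 is exact. It remains exact after each request in any sequence fixed independently of the noise and of the repair coins.*

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every sequence of mixing matrices.*

*(a) Let $\kappa\ge1$, let $n\ge1$ be an integer, and put $q_n=\sum_{\ell=0}^{n-1}\kappa^{-2\ell}$. Then*
$$\mathbb P(R\ge n)\le\psi\Big(\frac\theta{\sqrt{q_n}}\Big)\le\frac\theta{\sqrt{2\pi}}\sqrt{\frac1n+2(\kappa-1)}.\tag{2}$$
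*Consequently,*
$$\mathbb ER\le\theta\sqrt{\frac{2mT}\pi}+\theta mT\sqrt{\frac{\kappa-1}\pi}.\tag{3}$$

*(b) For every $\kappa>0$, we have $\mathbb ER\le\frac\theta{\sqrt{2\pi}}\sum_{\ell=0}^{T-1}\kappa^\ell$.*

**Remark 1 (Locality).** When $\kappa=1$, with probability at least $1-\alpha$ the repair rewrites at most $\theta^2/(2\pi\alpha^2)$ messages. This number does not depend on $m$, $T$ or the graph. Part (b) bounds the mean independently of $m$. When $\kappa<1$, it also bounds the mean independently of $T$.

**Remark 2 (Non-convexity).** Two runs with shared noise can separate by a factor $(1+\eta L)^T$. This factor is absent from (2). Expansion acts only while a difference is present, and every such round gives the difference another chance to vanish.

**Remark 3 (Sharpness).** The first inequality in (2) can be an equality. Take $m=b=1$. Delete a record with linear loss that is read only in round 1, and let all later maps be $w\mapsto\kappa w$. The old and new laws of $y^n$ have covariance $s^2\kappa^{2n-2}q_n\mathbf I$, and their means are $s\theta\kappa^{n-1}$ apart. Every exact procedure thus rewrites $y^n$ with probability at least $\psi(\theta/\sqrt{q_n})$. For Algorithm 2 and $n\le T$, this event is $\{R\ge n\}$. The algorithm therefore attains the bound and minimizes $\mathbb ER$ on this instance.

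### B. Optimal Dependence on the Topology

From now on, $\mathbf A_t=\mathbf A$ is fixed and symmetric.

**Theorem 3.** *Under Assumptions 1 and 2 with $\kappa=1$, Algorithm 2 satisfies*
$$\mathbb ER\le\sqrt{\frac8\pi}\;\theta T\,\frac{\sqrt{\Gamma^+}}{\Gamma^-}.$$

**Theorem 4.** *Fix any schedule. Let all losses be linear, and delete one record. Put $\theta_0=\sum_i\sum_{t\le T/2}a_i^t$.*

*(a) Every exact procedure satisfies*
$$\mathbb ER\ge\frac1{33}\min\Big\{\frac{\theta_0T}{\sqrt{\Gamma^+}},\ \frac{T^2}{\Gamma^+}\Big\}.$$

*(b) Fix $\mathbf A$ with $\lambda<1$, and fix the loads $a_i^t$, supported on finitely many rounds. As $T\to\infty$, every exact procedure satisfies*
$$\mathbb ER\ge(1-o(1))\,\theta\sqrt{2mT/\pi}.$$

**Remark 4 (Optimality).** Part (b) matches (3) for $\kappa=1$, including the constant. For finite $T$, suppose that at least half of the load falls in the first half of training. The optimal worst-case expected cost on smooth convex losses is then

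- $\Theta(\theta T/\sqrt{\Gamma_T})$ on every vertex-transitive topology, if $\theta\le T/\sqrt{\Gamma_T}$;
- $\Theta(\min\{mT,\theta\sqrt{mT}\})$ on every topology, if $T\ge m/(1-\lambda^2)$.

The second statement uses (1) and (3). All constants are universal. In these regimes, global knowledge of the run can save only a constant factor over local repair.

**Table II.** Optimal expected cost under the load conditions of Remark 4, up to constants, for $T\ge2$.

| Topology | $\Gamma^\pm$ | Optimal $\mathbb ER$ |
|---|---|---|
| Ring | $\sqrt T+T/m$ | $\theta\min\{T^{3/4},\sqrt{mT}\}$ |
| Two-dimensional torus | $\log T+T/m$ | $\theta\min\{T/\sqrt{\log T},\sqrt{mT}\}$ |
| Expander or complete graph | $1+T/m$ | $\theta\min\{T,\sqrt{mT}\}$ |

The first two rows use the standard estimate $(\mathbf A^{2\ell})_{ii}\asymp(\ell+1)^{-k/2}+1/m$ for the lazy walk on a $k$-dimensional torus. The last row uses (1). Slow mixing makes short runs cheaper to repair, while all topologies have the same cost on long runs.

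### C. Comparison with Retraining

The noise needed for local repair is compatible with the usual learning rates. Let client $i$ hold $T$ independent records from $\mathcal D_i$, independently of the other clients. Put $F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w;z)$, $F=\frac1m\sum_iF_i$, $\bar y^t=\frac1m\sum_iy_i^t$ and $N=mT$.

**Corollary 1.** *Let the losses be $L$-smooth and $G$-Lipschitz. Run one pass with $b=1$, $\eta\le1/L$, $\sigma=G/\sqrt d$ and $\lambda<1$.*

*(a) For convex losses and every $w^\star$,*
$$\frac1T\sum_{t=1}^T\mathbb EF(\bar y^t)-F(w^\star)\le\frac{\|w^0-w^\star\|^2}{2\eta T}+\frac{2\eta G^2}m+\frac{L\eta^2G^2}{(1-\lambda)^2}.$$
*Deleting any one record gives $\mathbb ER\le\sqrt{2dN/\pi}$, and $R\le d/(2\pi\alpha^2)$ with probability at least $1-\alpha$.*

*(b) For non-convex losses,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar y^t)\|^2\le\frac{2(F(w^0)-\inf F)}{\eta T}+\frac{2L\eta G^2}m+\frac{2L^2\eta^2G^2}{(1-\lambda)^2}.$$
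*Deleting any one record gives $\mathbb ER/N\le\sqrt{2d/(\pi N)}+\sqrt{d\eta L/\pi}$.*

**Remark 5 (Comparison with earlier bounds).** The convergence bounds are standard [1], [2]. With $\eta\asymp\sqrt{m/T}$, both have the usual leading term $O(N^{-1/2})$. In the convex case, the expected fraction of the run that is rewritten is $O(\sqrt{d/N})$. This matches the centralized trade-off of [6], without a server or logarithmic factors.

For comparison, apply the restart rule of [5] to the same run. In the worst case it restarts with probability $\psi(\sqrt d)>0.38$ and then repeats all remaining rounds. Unlike [3], [4], local repair is exact and typically leaves all but $O(\Delta d)$ clients untouched on convex losses.

## V. Conclusion

A record can be removed exactly from noisy D-SGD by a repair that stays local. On smooth convex losses, its cost has a square-root tail on every network, and its worst-case mean is optimal in the regimes of Remark 4. The same procedure handles smooth non-convex losses without an exponential penalty.

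The method stores $O(Td)$ numbers per client and assumes non-adaptive requests. Our lower bounds concern the repair of Algorithm 1 and do not constrain other training algorithms. The optimal dependence on the graph for non-convex losses remains open.

## VI. Proofs of Key Lemmas

Let $r_i^t$ be the vector in step 2 of Algorithm 2, and put
$$\rho_i^t=\|r_i^t\|,\qquad D_i^t=\|\delta_i^t\|/s.$$
A sleeping client has $r_i^t=0$ and would keep its message. We may therefore analyze the repair as if every client executed every round.

Order the pairs $(t,i)$ lexicographically. At each pair, reveal $\xi_i^t$ and the repair coin. Both are independent of everything revealed before. All the vectors $r_1^t,\dots,r_m^t$ are determined by the rounds before $t$.

Throughout, $B$ is a Brownian motion with $B_0=0$ and $\operatorname{Var}B_u=4u$. The first two lemmas are known in substance [5], [14]–[18], and we prove them for completeness.

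**Lemma 1 (One Reflection).** *Conditionally on the past, $\tilde\xi_i^t=(\tilde y_i^t-\widetilde\Phi_i^t(\tilde w_i^t))/s$ is standard Gaussian. Moreover, $D_i^t$ has the law at time 1 of $\rho_i^t+B$ absorbed at zero. In particular, its conditional mean is $\rho_i^t$, and it is positive with conditional probability $\psi(\rho_i^t)$.*

*Proof.* Drop the indices. The case $r=0$ is immediate. Otherwise let $e=r/\rho$, and let $\varphi$ denote the standard Gaussian density in the relevant dimension.

If the message is kept, then $\tilde\xi=\xi-r$. This contributes the density $\min\{\varphi(v+r),\varphi(v)\}$ to the law of $\tilde\xi$. If it is rewritten, then $\tilde\xi=\xi-2\langle e,\xi\rangle e$. This reflection sends $r$ to $-r$, so it contributes $(\varphi(v)-\varphi(v+r))_+$. The two contributions sum to $\varphi(v)$.

On a rewrite, $g=\langle e,\xi\rangle$ has sub-density $\varphi(g)-\varphi(g-\rho)$ on $g<\rho/2$, and $D=\rho-2g$. The density of $D$ at $v>0$ is therefore
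$$\tfrac12\varphi\Big(\frac{v-\rho}2\Big)-\tfrac12\varphi\Big(\frac{v+\rho}2\Big).$$
By the reflection principle, this is the density of the absorbed Brownian motion. Its total mass is $\psi(\rho)$. The mean is $\rho$ by optional stopping. ∎

**Lemma 2 (Recursion).** *With $D^0=0$, we have $\rho^t\le\kappa\mathbf A_tD^{t-1}+a^t$.*

*Proof.* By Assumptions 1 and 2,
$$s\rho_i^t\le\|\widetilde\Phi_i^t(\tilde w_i^t)-\widetilde\Phi_i^t(w_i^t)\|+sa_i^t\le\kappa\sum_k(\mathbf A_t)_{ik}\|\delta_k^{t-1}\|+sa_i^t.\qquad∎$$

**Lemma 3 (Weighted Count of Rewrites).** *Let $c^t\in\mathbb R^m$ be determined by the rounds before $t$, with $0\le c^t\le\bar c^{\,t}$ for deterministic vectors $\bar c^{\,t}$. Suppose that*
$$\kappa\langle c^{t+1},\mathbf A_{t+1}D^t\rangle\le\langle c^t,D^t\rangle\qquad(1\le t<T).\tag{4}$$
*Put*
$$h=\sum_t\langle\bar c^{\,t},a^t\rangle,\qquad Q=\sum_{t,i}(c_i^t)^2\,1\{D_i^t>0\}.$$
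*Then $\mathbb P(Q\ge q)\le\psi(h/\sqrt q)$ for every $q>0$.*

*Proof.* For $x\ge0$, define $V(x,u)=\psi(x/\sqrt u)$ if $u>0$, and $V(x,u)=1$ if $u\le0$. For $u>0$, this is the probability that $x+B$ stays positive on $[0,u]$. The function $V$ is nondecreasing in $x$.

*One step.* Let $x,c,\rho\ge0$, and let $D$ have the law in Lemma 1. We claim that, for every $u$,
$$\mathbb E\,V\big(x+cD,\ u-c^2\,1\{D>0\}\big)\le V(x+c\rho,u).\tag{5}$$
This is immediate if $u\le0$ or $c\rho=0$. Otherwise let $X=x+c\rho+B$, and let $\zeta$ be the minimum of $c^2$ and the time at which $X$ hits $x$. By Brownian scaling, we can realize $D$ so that $X_\zeta=x+cD$. The process $X$ is positive before $\zeta$.

Condition on the path up to $\zeta$, and consider the probability that $X$ stays positive on $[0,u]$. The strong Markov property gives two cases.

- If $D>0$, then $\zeta=c^2$, and this probability equals $V(x+cD,u-c^2)$.
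- If $D=0$, it is at least the probability of staying positive on $[\zeta,\zeta+u]$, which is $V(x,u)$.

Taking expectations proves (5).

*Iteration.* For $0\le i\le m$, define
$$M_{t,i}=\sum_{k\le i}c_k^tD_k^t+\sum_{k>i}c_k^t\rho_k^t+\sum_{t'>t}\langle\bar c^{\,t'},a^{t'}\rangle.$$
Let $Q_{t,i}$ be the part of $Q$ contributed by earlier rounds and by clients $1,\dots,i$ in round $t$. Apply (5) conditionally on the past, with $x=M_{t,i-1}-c_i^t\rho_i^t\ge0$. This gives
$$\mathbb EV(M_{t,i},q-Q_{t,i})\le\mathbb EV(M_{t,i-1},q-Q_{t,i-1}).$$
Between rounds we have $Q_{t+1,0}=Q_{t,m}$, while Lemma 2 and (4) give $M_{t+1,0}\le M_{t,m}$. Initially $M_{1,0}\le h$ and $Q_{1,0}=0$. Chaining these inequalities yields
$$\mathbb P(Q\ge q)\le\mathbb EV(M_{T,m},q-Q)\le V(h,q).\qquad∎$$

## References

[1] X. Lian et al., "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," NeurIPS, 2017.

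[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[3] H. Wu, Y. Tao, A. Zhou, S. Chen, F. Dressler, and D. Yu, "Certified unlearning in decentralized federated learning," arXiv:2601.06436, 2026.

[4] J. Qiao et al., "PDUDT: Provable decentralized unlearning under dynamic topologies," ICML, 2025.

[5] E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora, "Machine unlearning via algorithmic stability," COLT, 2021.

[6] E. Ullah and R. Arora, "From adaptive query release to machine unlearning," ICML, 2023.

[7] Y. Tao et al., "Communication efficient and provable federated unlearning," PVLDB, 2024.

[8] L. Bourtoule et al., "Machine unlearning," IEEE Symposium on Security and Privacy, 2021.

[9] A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh, "Remember what you want to forget: Algorithms for machine unlearning," NeurIPS, 2021.

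[10] M. Regehr, G. Kamath, and A. Lowy, "Near-optimal machine unlearning utility for smooth strongly convex losses," arXiv:2606.01527, 2026.

[11] H. Lamri and M. Maniatakos, "Fully decentralized certified unlearning," preprint, 2025.

[12] G. Ye et al., "Heterogeneous decentralised machine unlearning with seed model distillation," CAAI Transactions on Intelligence Technology, 2024.

[13] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," ICML, 2016.

[14] D. Richards and P. Rebeschini, "Graph-dependent implicit regularisation for distributed stochastic subgradient descent," JMLR, 2020.

[15] Y. Sun, L. Shen, and D. Tao, "Towards understanding generalization and stability gaps between centralized and decentralized federated learning," arXiv:2310.03461, 2023.

[16] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia, "Improved stability and generalization guarantees of the decentralized SGD algorithm," ICML, 2024.

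[17] R. Bubley, M. Dyer, and M. Jerrum, "An elementary analysis of a procedure for sampling points in a convex body," Random Structures & Algorithms, 1998.

[18] A. Durmus and É. Moulines, "High-dimensional Bayesian inference via the unadjusted Langevin algorithm," Bernoulli, 2019.

[19] A. Durmus, A. Eberle, A. Enfroy, A. Guillin, and P. Monmarché, "Discrete sticky couplings of functional autoregressive processes," Annals of Applied Probability, 2024.

[20] A. Eberle, "Reflection couplings and contraction rates for diffusions," Probability Theory and Related Fields, 2016.

[21] W. Feng, K. He, X. Sun, and Y. Yin, "Dynamic inference in probabilistic graphical models," ITCS, 2021.

## Appendix: Proofs of Theorems

### A. Exactness (Theorem 1)

By Lemma 1, each $\tilde\xi_i^t$ is standard Gaussian given the past, and it is determined once the pair $(t,i)$ is revealed. These variables are therefore independent standard Gaussians. By construction,
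$$\tilde w_i^t=\sum_k(\mathbf A_t)_{ik}\,\tilde y_k^{t-1},\qquad\tilde y_i^t=\widetilde\Phi_i^t(\tilde w_i^t)+s\tilde\xi_i^t.$$
The repaired state is thus a run of Algorithm 1 with the edited maps. For the next request, apply the same argument to this run with fresh coins. ∎

### B. Cost on Arbitrary Networks (Theorem 2)

(a) Let $J_t$ be the number of rounds before $t$ that contain a rewrite. Take $c^t=\kappa^{-J_t}\mathbf 1$ and $\bar c^{\,t}=\mathbf 1$, so that $h=\theta$. Condition (4) is trivial if $D^t=0$. Otherwise $c^{t+1}=c^t/\kappa$, and (4) holds because $\mathbf 1^\top\mathbf A_{t+1}=\mathbf 1^\top$.

The $\ell$-th rewrite occurs in a round with $J_t\le\ell-1$. Hence $R\ge n$ implies $Q\ge q_n$, and Lemma 3 gives the first inequality in (2).

For the second inequality, put $z=\kappa^{-2}$. We have $(1-z)q_n+z^n=1$ and $q_n\ge nz^n$, so
$$\frac1{q_n}=1-z+\frac{z^n}{q_n}\le2(\kappa-1)+\frac1n.$$
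Sum (2) over $1\le n\le mT$ and use $\sum_{n\le mT}n^{-1/2}\le2\sqrt{mT}$. This gives (3).

(b) Lemmas 1 and 2 give $\mathbb E\langle\mathbf 1,\rho^t\rangle\le\sum_{t'\le t}\kappa^{t-t'}\langle\mathbf 1,a^{t'}\rangle$. Also,
$$\mathbb ER=\sum_{t,i}\mathbb E\psi(\rho_i^t)\le\frac1{\sqrt{2\pi}}\sum_t\mathbb E\langle\mathbf 1,\rho^t\rangle.$$
Combining the two proves the claim. ∎

### C. Upper Bound with Collision Coefficients (Theorem 3)

Fix a client $i$ and a time $\tau\in\{1,\dots,2T\}$. For $1\le t\le T$, take
$$c^t=\bar c^{\,t}=\begin{cases}\mathbf A^{\tau-t}e_i,&t\le\tau,\\0,&t>\tau.\end{cases}$$
Since $\mathbf A$ is symmetric and $\mathbf Ac^{t+1}\le c^t$, condition (4) holds. Denote the quantities in Lemma 3 by $h^{\tau,i}$ and $Q^{\tau,i}$. Double stochasticity gives $\sum_ih^{\tau,i}\le\theta$.

The sequence $\|\mathbf A^\ell e_i\|^2$ is nonincreasing, and at most $T$ of its terms appear in $\sum_t\|c^t\|^2$. Hence $Q^{\tau,i}\le\Gamma^+$ always. Lemma 3 now gives
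$$\mathbb EQ^{\tau,i}\le\int_0^{\Gamma^+}\frac{h^{\tau,i}}{\sqrt{2\pi q}}\,dq=h^{\tau,i}\sqrt{2\Gamma^+/\pi}.$$

On the other hand, summing over $\tau$ and $i$ gives every rewrite a total weight of at least $\Gamma^-$:
$$\sum_{\tau=1}^{2T}\sum_iQ^{\tau,i}=\sum_{t,k}1\{D_k^t>0\}\sum_{\ell=0}^{2T-t}\|\mathbf A^\ell e_k\|^2\ge\Gamma^-R.$$
Taking expectations yields $\Gamma^-\,\mathbb ER\le2T\theta\sqrt{2\Gamma^+/\pi}$. ∎

### D. Lower Bounds (Theorem 4)

With linear losses, $y_i^t$ is Gaussian with covariance $s^2\Gamma_t(i)\mathbf I_d$, both before and after the deletion. All edits point along the gradient of the deleted record. The two means are therefore $sh_i^t$ apart, where $h^t=\sum_{t'\le t}\mathbf A^{t-t'}a^{t'}$. An exact procedure couples the two laws, so
$$\mathbb ER\ge\sum_{t,i}\psi\Big(\frac{h_i^t}{\sqrt{\Gamma_t(i)}}\Big).\tag{6}$$

(a) For $1\le\ell<T$, Cauchy–Schwarz and the monotonicity used in Appendix C give
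$$(\mathbf A^\ell)_{ij}\le\max_k\|\mathbf A^{\lfloor\ell/2\rfloor}e_k\|^2\le\frac{\Gamma^+}{\lfloor\ell/2\rfloor+1}\le\frac{2\Gamma^+}\ell.$$
We may assume $\theta_0>0$. Put $\theta_1=\min\{\theta_0,T/\sqrt{\Gamma^+}\}$. For $t\ge3T/4$, define
$$\hat h^t=\frac{\theta_1}{\theta_0}\sum_{t'\le T/2}\mathbf A^{t-t'}a^{t'}\le h^t.$$
The entries of $\hat h^t$ sum to $\theta_1$. Since $t-t'\ge T/4$, each entry is at most $8\theta_1\Gamma^+/T\le8\sqrt{\Gamma^+}$.

By concavity, $\psi(u)\ge u\psi(8)/8$ on $[0,8]$. At least $T/4$ rounds satisfy $t\ge3T/4$. Since $\psi(8)>0.99$, inequality (6) gives
$$\mathbb ER\ge\frac T4\cdot\frac{\psi(8)}8\cdot\frac{\theta_1}{\sqrt{\Gamma^+}}\ge\frac{\theta_1T}{33\sqrt{\Gamma^+}}.$$

(b) As $t\to\infty$, we have $h_i^t\to\theta/m$, and $\Gamma_t(i)\sim t/m$ by (1). Round $t$ therefore contributes $(1+o(1))\,\theta\sqrt{m/(2\pi t)}$ to (6). Summing over $t\le T$ proves the claim. ∎

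### E. Learning Guarantees (Corollary 1)

Each record is read once, so $\theta\le G/\sigma=\sqrt d$. The cost bounds follow from Theorem 2(a).

For convergence, write $y_i^t=w_i^t-\eta g_i^t$, where $\mathbb E\|g_i^t\|^2\le2G^2$. The mean of the $w_i^t$ is $\bar y^{t-1}$, and $\bar y^t=\bar y^{t-1}-\eta\bar g^t$. Given the past, $\bar g^t$ has mean $v^t=\frac1m\sum_i\nabla F_i(w_i^t)$ and variance at most $2G^2/m$.

Let $\Xi_t=\frac1m\sum_i\|w_i^t-\bar y^{t-1}\|^2$. Unrolling the gossip recursion and applying Minkowski's inequality gives
$$\mathbb E\Xi_t\le\Big(\sqrt2\,\eta G\sum_{\ell\ge1}\lambda^\ell\Big)^2\le\frac{2\eta^2G^2}{(1-\lambda)^2}.$$

(a) Convexity and smoothness of each $F_i$ at $w_i^t$ give
$$F(\bar y^t)-F(w^\star)\le\langle v^t,\bar y^t-w^\star\rangle+\frac L2\big(\|\bar y^t-\bar y^{t-1}\|^2+\Xi_t\big).$$
We have $\mathbb E\langle v^t-\bar g^t,\bar y^t-w^\star\rangle=\eta\,\mathbb E\|\bar g^t-v^t\|^2\le2\eta G^2/m$. We also have
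$$2\eta\langle\bar g^t,\bar y^t-w^\star\rangle=\|\bar y^{t-1}-w^\star\|^2-\|\bar y^t-w^\star\|^2-\|\bar y^t-\bar y^{t-1}\|^2.$$
Combine these relations, use $\eta\le1/L$, and sum over $t$.

(b) Smoothness gives $\|\nabla F(\bar y^{t-1})-v^t\|^2\le L^2\Xi_t$. For $\eta\le1/L$, the descent inequality then yields
$$\mathbb EF(\bar y^t)\le\mathbb EF(\bar y^{t-1})-\frac\eta2\mathbb E\|\nabla F(\bar y^{t-1})\|^2+\frac{\eta L^2}2\mathbb E\Xi_t+\frac{L\eta^2G^2}m.$$
Sum over $t$ and divide by $\eta T/2$. ∎
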